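# Pruning a Potts Tree: A Short Proof with the Optimal Constant

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

How much does the root marginal of a tree-shaped Potts model change when everything below a frontier is deleted? The main theorem of Chaudhari, Avadhanula and Sarawagi (WSDM 2014) charges $\kappa(m,\alpha)^d$ to each frontier node of depth $d$, where $m$ is the number of labels and $\alpha$ bounds the edge potentials.

That statement is false for every $m\ge3$, so it cannot be proved as printed. We give a short, self-contained proof, under the same hypotheses, with $\kappa$ replaced by $(\alpha-1)/(\alpha+1)$. This constant is optimal, and it equals $\kappa$ when $m=2$. The proof uses only conditioning and the inequality of arithmetic and geometric means. The same argument gives the printed constant under a symmetry assumption implicit in the original derivation, and it extends to graphs with cycles.

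**Categories and Subject Descriptors**

G.3 [**Probability and Statistics**]: Markov processes

**Keywords**

graph pruning; Potts model; correlation decay

## 1. INTRODUCTION

A common way to estimate one marginal of a large graphical model is to discard the nodes far from the query. Chaudhari, Avadhanula and Sarawagi [3] do this for each observed user of a social network. They prune before training is complete, so their guarantee has to hold for all node potentials. Their main theorem [3, Theorem 5.3] asserts that cutting a tree below a frontier $T$ changes the probability of a root label by at most

$$\sum_{t\in T}\kappa^{d(t)},\qquad \kappa=\frac{(\alpha-1)(m+\alpha-1)}{\alpha(m+\alpha-1)+3m+\alpha-5}, \tag{1}$$

where $d(t)$ is the depth of $t$. Their argument maximizes the gap between two messages over an unknown node potential. That optimization is deferred to a thesis [1], and the passage from chains to trees is only outlined.

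We prove the bound with the constant

$$\tau=\frac{\alpha-1}{\alpha+1}$$

in place of $\kappa$. Since

$$\kappa=\frac{\alpha-1}{\alpha+1+\frac{2(m-2)}{m+\alpha-1}}, \tag{2}$$

the constants agree for $m=2$, while $\kappa<\tau$ for $m\ge3$. The change is unavoidable: for every $m$, a single frontier node of depth $d$ can cause an error arbitrarily close to $\tau^d$.

Our proof follows the probability of the root label *conditioned on the label of a frontier node*. Pruning below that node leaves this function unchanged, and its range shrinks by a factor $\tau$ along each edge. The complete proof consists of Lemmas 4.1 and 4.2 and Theorem 4.1.

Notation is fixed in Section 2, and Section 3 compares earlier arguments. Section 4 contains the proof and its extension to general graphs. Section 5 refutes (1) and gives a condition under which it does hold. Section 6 concludes.

## 2. PROBLEM SETUP AND NOTATIONS

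Let $G=(V,E)$ be a finite graph with a distinguished node $1$. Each node $u$ has a label $x_u\in\{1,\dots,m\}$, where $m\ge2$, and

$$\Pr(\mathbf x)\ \propto\ \prod_{u\in V}\psi_u(x_u)\prod_{uv\in E}\psi_{uv}(x_u,x_v).$$

The node potentials $\psi_u$ are arbitrary positive functions. The edge potential $\psi_{uv}(i,j)$ equals $\alpha_{uv}$ if $i=j$ and $1$ otherwise, where $1\le\alpha_{uv}\le\alpha$ and $\alpha>1$. As in [3], an *observed* node has potential $M>1$ on its observed label and $1$ on the others. Subgraphs inherit their potentials. We write

$$\pi(G)=\Pr(x_1=1),\qquad f_v(a)=\Pr(x_1=1\mid x_v=a),\qquad \operatorname{osc}f=\max f-\min f.$$

The average of $f$ under a distribution $p$ is $\mathbb E_pf$.

When $G$ is a tree, we root it at $1$ and let $d(v)$ be the number of edges between $v$ and the root. A *frontier* $T$ is a set of nodes, none an ancestor of another. The tree $G_T$ is obtained by deleting all proper descendants of the nodes in $T$.

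We read the path length $|\mathcal P(t)|$ of [3] as $d(t)$, in agreement with the chain bound there. Counting nodes instead of edges would make the claimed bound smaller, and Proposition 5.1 would then refute it even for $m=2$.

## 3. EXISTING/RELATED APPROACHES

### 3.1 Message based bounds

The closest earlier result is the error recursion for trees of Ihler, Fisher and Willsky [13], in the form given by Ihler [12, Theorem 1]. It measures messages by their dynamic range, a version of the projective metric used by Birkhoff [2]. Our Theorem 4.1 can be deduced from that work, so we do not claim the inequality as new. The deduction needs three estimates:

1. a sharp nonlinear contraction of the dynamic range across an edge (see also [5, Theorem 2.6]);
2. a bound on the dynamic range of a product of messages;
3. a sharp conversion from dynamic range to a difference of probabilities [5, Theorem 5.1].

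This is the simplest earlier route that we know. Our proof needs only the third estimate, which we prove in a few lines as Lemma 4.1.

### 3.2 Oscillation and coupling based bounds

Lemma 4.1 is also a finite form of Hopf's oscillation inequality [11]. Elementary proofs are known; see [8] and [6, Appendix B]. Multiplying contraction coefficients along a Markov chain goes back to Dobrushin [7], and has been applied to tree processes [14] and junction trees [16]. Chen, Peng and Liu [4] derive pruning bounds from Dobrushin's comparison theorem, under a weak-dependence condition that we do not need.

For graphs with cycles we switch the neighbors of a node one at a time. This device comes from the recursive coupling of Goldberg, Martin and Paterson [10], as used in [9]. Related bounds through self-avoiding walks appear in [15] and [12, Theorem 4].

What we add is the short derivation of the pruning theorem from these ideas, together with the analysis of $\kappa$ in Section 5. No cited result is assumed in our proofs.

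## 4. OUR APPROACH

We treat one edge first, then chains and trees, and finally general graphs.

### 4.1 Single edge

**Lemma 4.1** *Let $\beta\ge1$, and let $p,q$ be distributions on a finite set with $p(i)q(j)\le\beta^2q(i)p(j)$ for all $i,j$. Then every real function $f$ on that set satisfies*

$$|\mathbb E_pf-\mathbb E_qf|\le\frac{\beta-1}{\beta+1}\operatorname{osc}f.$$

*Proof.* The claim is trivial for constant $f$. Otherwise shift and scale $f$ so that $\min f=0$ and $\max f=1$. Put

$$y=\mathbb E_pf,\qquad z=\mathbb E_qf,\qquad r=\sqrt{y(1-z)},\qquad s=\sqrt{z(1-y)}.$$

Multiply the hypothesis by $f(i)(1-f(j))$ and sum over $i,j$. This gives $r\le\beta s$, or equivalently $r-s\le\frac{\beta-1}{\beta+1}(r+s)$. By the AM–GM inequality, $r+s\le\frac{y+1-z}2+\frac{z+1-y}2=1$. Hence

$$y-z=(r-s)(r+s)\le\frac{\beta-1}{\beta+1}.$$

The hypothesis is symmetric in $p$ and $q$, so the same bound holds for $z-y$. ∎

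We apply the lemma to distributions of the form

$$p_a(i)\ \propto\ g(i)\,\psi_{uv}(i,a),$$

where $g>0$ does not depend on $a$. In the ratio $p_a(i)p_b(j)/(p_b(i)p_a(j))$, both $g$ and the normalizers cancel. What remains is at most $\alpha^2$, because $1\le\psi_{uv}\le\alpha$. Thus, for all labels $a,b$,

$$|\mathbb E_{p_a}f-\mathbb E_{p_b}f|\le\tau\operatorname{osc}f. \tag{3}$$

### 4.2 Chain and tree

**Lemma 4.2** *If $G$ is a tree, then $\operatorname{osc}f_v\le\tau^{d(v)}$ for every node $v$.*

*Proof.* At the root, $\operatorname{osc}f_1=1$. Let $v$ have parent $u$, and let $g$ be the marginal of $x_u$ in the model with the edge $uv$ deleted. In $G$, the law of $x_u$ given $x_v=a$ is $p_a\propto g\,\psi_{uv}(\cdot,a)$. Since $x_1$ and $x_v$ are independent given $x_u$,

$$f_v(a)=\mathbb E_{p_a}f_u.$$

By (3), $\operatorname{osc}f_v\le\tau\operatorname{osc}f_u$. Induction on the depth completes the proof. ∎

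**Theorem 4.1** *For every tree $G$, all node potentials and every frontier $T$,*

$$|\pi(G)-\pi(G_T)|\le\sum_{t\in T}\tau^{d(t)}.$$

*In particular, the pruning error is at most $\epsilon$ whenever this sum is.*

*Proof.* Delete the proper descendants of one node $t\in T$. Summing over their labels produces a factor that depends only on $x_t$, so $f_t$ is the same before and after the deletion. In both models $\Pr(x_1=1)$ is an average of $f_t$. It therefore changes by at most $\operatorname{osc}f_t\le\tau^{d(t)}$. Repeat in the remaining tree for the other nodes of $T$, and add the errors. ∎

Taking $T=\{t\}$ in the chain $1,\dots,n$ bounds the error by $\tau^{t-1}$. This is the corrected form of [3, Theorem 5.2].

### 4.3 Arbitrary graph

For graphs with cycles, [3] proposes a shortest-path rule without a guarantee. Counting all simple paths gives one. For a graph $H$ containing the nodes $1$ and $v$, put

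$$W_H(v)=\sum_{P}\tau^{|P|},$$

where $P$ runs over the simple paths from $v$ to $1$ in $H$, and $|P|$ counts edges. In particular $W_H(1)=1$.

**Lemma 4.3** *In any model on $H$, $\operatorname{osc}f_v\le W_H(v)$.*

*Proof.* We use induction on the number of nodes, for all node potentials at once. The case $v=1$ is immediate, so let $v\ne1$ and fix labels $a,b$.

Conditioning on $x_v=a$ gives a model on $H-v$ in which each neighbor $u$ of $v$ has the extra node factor $\psi_{uv}(\cdot,a)$. Replace $a$ by $b$ in these factors, one neighbor at a time.

The step at $u$ leaves the function $\Pr(x_1=1\mid x_u=\cdot)$ unchanged. By induction, this function has oscillation at most $W_{H-v}(u)$. The step changes the law of $x_u$ from $p_a$ to $p_b$, where $g$ is the marginal of $x_u$ with the factor being replaced left out. By (3), $\Pr(x_1=1)$ moves by at most $\tau W_{H-v}(u)$. Summing over the neighbors,

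$$|f_v(a)-f_v(b)|\le\tau\sum_{u\sim v}W_{H-v}(u)=W_H(v).\qquad∎$$

**Theorem 4.2** *Let $G'$ be an induced subgraph of $G$ containing node $1$, and let $T$ be the set of its nodes that have a neighbor outside $G'$. Then*

$$|\pi(G)-\pi(G')|\le\sum_{t\in T}W_{G'}(t).$$

*Proof.* If $1\in T$, the right side is at least $1$. Otherwise let $F(\sigma)=\Pr(x_1=1\mid\mathbf x_T=\sigma)$. This function is the same in $G$ and $G'$, and both $\pi(G)$ and $\pi(G')$ are averages of it.

Fixing the labels on $T\setminus\{t\}$ gives a model on a subgraph of $G'$. By Lemma 4.3, changing $\sigma_t$ alone therefore moves $F$ by at most $W_{G'}(t)$. Hence $\operatorname{osc}F\le\sum_{t\in T}W_{G'}(t)$. ∎

## 5. COMPARING THE TWO CONSTANTS

### 5.1 Optimality and counterexamples

**Proposition 5.1** *Fix $m\ge2$, $\alpha>1$ and $d\ge1$. Over all tree models with a single frontier node of depth $d$, the supremum of $|\pi(G)-\pi(G_T)|$ is $\tau^d$. Consequently the bound (1) fails for every $m\ge3$.*

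*Proof.* The upper bound is Theorem 4.1. For the lower bound, take the chain $1,\dots,d+1$ with frontier node $t=d+1$. Every edge in the construction has strength $\alpha$. Give nodes $1,\dots,d$ the potential $(1,1,\delta,\dots,\delta)$.

The function $f_t$ depends neither on $\psi_t$ nor on anything attached below $t$, and it is continuous at $\delta=0$. At $\delta=0$, given $x_t\in\{1,2\}$, all labels on the chain lie in $\{1,2\}$. Each edge then independently preserves the label with probability $\alpha/(\alpha+1)$. Encode these two labels by $\pm1$. The product of the signs at the ends of an edge has mean $\tau$, so the product of the signs at $1$ and $t$ has mean $\tau^d$. Thus, as $\delta\to0$,

$$f_t(1)\to\frac{1+\tau^d}2,\qquad f_t(2)\to\frac{1-\tau^d}2. \tag{4}$$

Now give $t$ the potential $N$ on label $2$ and $1$ elsewhere. Attach to $t$ a set of $k$ leaves, each observed with label $1$. Each leaf multiplies the weight of $x_t=1$, relative to every other label, by

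$$R=\frac{\alpha M+m-1}{M+\alpha+m-2}=1+\frac{(\alpha-1)(M-1)}{M+\alpha+m-2}>1.$$

So $\pi(G_T)\to f_t(2)$ as $N\to\infty$, while for fixed $N$ we have $\pi(G)\to f_t(1)$ as $k\to\infty$. Choose $\delta$ small, then $N$ large, then $k$ large. By (4), the error approaches $\tau^d$. By (2), $\tau^d>\kappa^d$ when $m\ge3$. ∎

**An explicit tree.** Let $m=\alpha=3$, so that $\kappa=5/11<0.46$. Give the root the potential $(20,20,1)$ and its only child the potential $(1,100,1)$. Attach to that child twelve leaves with potential $(6,1,1)$. All edges have strength $3$, so $R=2$. With the child as frontier,

$$\pi(G)=\frac{60\cdot2^{12}+2020}{81\cdot2^{12}+8143}>0.72,\qquad \pi(G_T)=\frac{60+2020}{81+8143}<0.26.$$

The error exceeds $0.46$, whereas (1) claims at most $5/11$.

**Chains.** The chain bound $\kappa^{t-1}$ of [3, Theorem 5.2] also fails for $m\ge3$. Give nodes $1,\dots,t$ the potential $(1,1,\delta,\dots,\delta)$ and a final node $t+1$ the potential $(N,1,\dots,1)$, with all edges of strength $\alpha$. Let $N\to\infty$ and then $\delta\to0$. By (4), the full marginal tends to $(1+\tau^t)/2$. By symmetry, the marginal without node $t+1$ tends to $1/2$. The limiting error $\tau^t/2$ exceeds $\kappa^{t-1}$ for all large $t$.

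### 5.2 When the printed constant holds

The maximizer displayed in the proof of [3, Lemma 5.2] gives equal weight to labels $2,\dots,m$. The potentials above instead concentrate on two labels, and they violate that lemma: in the explicit tree, $f_2(1)-f_2(2)=40/81>5/11$. If equal weights are made a hypothesis, our proof yields the printed bound.

**Proposition 5.2** *Let $G$ be a tree with $\psi_u(2)=\dots=\psi_u(m)$ for every node $u$. Then, for every frontier $T$,*

$$|\pi(G)-\pi(G_T)|\le\sum_{t\in T}\kappa^{d(t)}.$$

*Proof.* The model is invariant under permutations of labels $2,\dots,m$. In the proof of Lemma 4.2, the functions $g$, $f_u$ and $f_v$ are therefore constant on these labels, and $\operatorname{osc}f_v=|\mathbb E_{p_1}f_u-\mathbb E_{p_2}f_u|$. Merge these labels into one point. The two distributions become

$$p_1\propto\big(\alpha_{uv}\,g(1),\ (m-1)\,g(2)\big),\qquad p_2\propto\big(g(1),\ (\alpha_{uv}+m-2)\,g(2)\big).$$

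Put $c=(\alpha+m-2)/(m-1)$. The odds ratio of $p_1$ to $p_2$ is $\alpha_{uv}(\alpha_{uv}+m-2)/(m-1)$, which lies in $[1,\alpha c]$. So Lemma 4.1 applies with $\beta^2=\alpha c$. Since $c\le\alpha$, we have $\beta\ge c$, and

$$\frac{\beta-1}{\beta+1}=\frac{\beta^2-1}{\beta^2+2\beta+1}\le\frac{\alpha c-1}{\alpha c+2c+1}=\kappa.$$

The last equality follows on multiplying the numerator and denominator by $m-1$. Thus Lemma 4.2 holds with $\kappa$ in place of $\tau$. Pruning preserves the hypothesis, so the proof of Theorem 4.1 applies unchanged. ∎

## 6. CONCLUSION AND FUTURE WORK

The tree pruning theorem follows from one inequality about averages, applied along the path from each frontier node to the root. For unrestricted node potentials the correct constant is $(\alpha-1)/(\alpha+1)$, whatever the number of labels. The smaller constant printed in [3] is false in that generality, but it is valid when all labels other than the queried one have equal weight.

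The same inequality gives a guarantee on graphs with cycles. It remains to be measured how much pruning that guarantee permits on real social networks, where the number of short paths can be large.

## 7. REFERENCES

[1] V. Avadhanula. Selective node labeling in social networks. Master's thesis, IIT Bombay, 2013. Cited through [3]; not consulted.

[2] G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, 85:219–227, 1957.

[3] G. Chaudhari, V. Avadhanula, and S. Sarawagi. A few good predictions: Selective node labeling in a social network. In *WSDM*, pages 353–362, 2014.

[4] J. Chen, J. Peng, and Q. Liu. Efficient localized inference for large graphical models. arXiv:1710.10404, 2017.

[5] S. N. Cohen and E. Fausti. Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413, version of November 2024.

[6] A. Debouchage, X. Wang, Z. Ren, and F. Buet-Golfouse. Generative transfer for entropic optimal transport with unknown costs. arXiv:2605.11944, 2026.

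[7] R. L. Dobrushin. Central limit theorem for nonstationary Markov chains, I. *Theory Probab. Appl.*, 1, 1956.

[8] S. P. Eveson and R. D. Nussbaum. An elementary proof of the Birkhoff–Hopf theorem. *Math. Proc. Cambridge Philos. Soc.*, 117, 1995.

[9] W. Feng, H. Guo, Y. Yin, and C. Zhang. Rapid mixing from spectral independence beyond the Boolean domain. arXiv:2007.08091, 2020.

[10] L. A. Goldberg, R. Martin, and M. Paterson. Strong spatial mixing with fewer colors for lattice graphs. *SIAM J. Comput.*, 35(2), 2005.

[11] E. Hopf. An inequality for positive linear integral operators. *J. Math. Mech.*, 12:683–692, 1963.

[12] A. T. Ihler. Accuracy bounds for belief propagation. In *UAI*, 2007. arXiv:1206.5277.

[13] A. T. Ihler, J. W. Fisher III, and A. S. Willsky. Loopy belief propagation: Convergence and effects of message errors. *JMLR*, 6:905–936, 2005.

[14] L. Kontorovich. Measure concentration of Markov tree processes. arXiv:math/0608511, 2006.

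[15] D. Weitz. Counting independent sets up to the tree threshold. In *STOC*, pages 140–149, 2006.

[16] S. K. Wright and J. Q. Smith. Bayesian networks, total variation and robustness. arXiv preprint, 2018.
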